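\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\CH}{\mathcal H}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\defn}[1]{\textbf{#1}}

\title{Majority Votes and Optimal Multiclass Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asilis, Devic, Dughmi, Sharan, and Teng proved that every multiclass problem with countably many labels has a \emph{local unsupervised regularizer} whose induced learners all come within a factor of 2 of the optimal transductive error. We prove this theorem in a few lines, for label sets of any cardinality, using a regularizer with values in $\{0,1\}$. The idea is that a regularizer can read the training labels off any hypothesis that fits them, and can therefore take the majority vote of an arbitrary learner.

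The original argument also yields a regularizer that is \emph{symmetric} in the training and test points. We recover this refinement from a single geometric series, which replaces the use of subgraph density, peeling, compactness, and order embeddings. Finally, we give a short derivation of the companion maximum entropy learner, and show that its prior must in general be supplemented by a ranking.
\end{abstract}

\section{Introduction}

Regularization is the standard way to choose among hypotheses that fit the data equally well. In multiclass classification its classical form is too weak, since some learnable classes admit no proper learner \citep{DS14}. \citet{ADDST24} found a form that suffices: the penalty of a hypothesis may depend on the test point and on the unlabeled training points. Their main theorem (Theorem~4.7 in the arXiv version, whose numbering we follow) says that, over a countable label set, some such penalty makes every structural risk minimizer optimal up to a factor of 2.

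Their proof has several stages. A theorem of \citet{DS14} bounds the density of finite one-inclusion graphs by the optimal error. Peeling off vertices of low degree orients these graphs acyclically, and propositional compactness carries the orientation to infinite graphs. The resulting partial order is then extended by Zorn's lemma and embedded in the reals. The statement mentions none of these objects, so we ask:

\begin{quote}
\emph{Can a good regularizer be written down directly from a good learner?}
\end{quote}

\paragraph{Contributions.}
It can. Fix a learner $A$ of nearly optimal error. Give a hypothesis $g$ penalty 0 if $A$, trained on the labels of $g$, predicts the label of $g$ at the test point with probability above $1/2$. Give it penalty 1 otherwise. Theorem~\ref{thm:main} checks that this proves the main theorem, against randomized competitors and under any tie-breaking. The proof uses only the definitions in Section~\ref{sec:prelim}, and it drops the assumption of countability.

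\citet[Remark~D.3]{ADDST24} note that their regularizer has a further property: it does not need to know which point is the test point. Theorem~\ref{thm:sym} recovers this property by a second short argument. Theorem~\ref{thm:bayes} treats their other principal result, on maximum entropy learners.

\paragraph{Techniques and broad connections.}
In Theorem~\ref{thm:main}, the factor of 2 is the cost of replacing a random prediction by its majority vote. In Theorem~\ref{thm:sym}, we let mass flow along the mistakes of $A$, with a discount, and prefer the labelings where more mass collects. The factor of 2 then comes from one bound on outflow and one on inflow. Finite and infinite graphs are handled by the same formula.

\subsection{Related Work}

The closest work is that of \citet{ADDST24}, whose graph-theoretic approach descends from \citet{HLW94}, \citet{RBR09}, and \citet{DS14}; see \citet{Dughmi25} for an exposition. We know of no other proof of their theorem. In their Appendix~C.1 they observe that a regularizer given the \emph{labeled} sample can imitate any learner. Theorem~\ref{thm:main} builds on this observation by showing that the labels need not be given. Later work has concerned regularizers that see only the test point, which were shown to be insufficient by \citet{JAD25} in the transductive model and by \citet{Hou26} in the PAC model, even when consistency with the sample is enforced.

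Our tools are classical. That a majority vote at most doubles the error of a randomized classifier is folklore in PAC-Bayesian theory; see \citet{LST02}. The series in Lemma~\ref{lem:weights} is a weighted form of the status index of \citet{Katz53}. \citet{KS17} use Perron--Frobenius weights in a related way to color digraphs, and \citet{DG24} orient binary one-inclusion graphs using a different random walk potential to obtain weak learners. The proof of Theorem~\ref{thm:bayes} is a standard matrix scaling argument, for which we claim no novelty. \citet{AZM18} relate proportional allocation to entropy, and \citet{HR25} obtain perfect allocations by combining weights with the decomposition of \citet{DM58}, which plays the role of our ranks.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. For a statement $P$, the bracket $[P]$ is 1 if $P$ holds and 0 otherwise. The set of finite sequences in $Z$ is $Z^{<\omega}$, and $S_{-i}$ is the sequence $S$ without its $i$th entry. Countable sets may be finite.

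\subsection{Learning Theory}

Fix a domain $\CX$, a label set $\CY$, and a nonempty class $\CH\subseteq\CY^\CX$. We work in the realizable case with the 0-1 loss. For a sample $T\in(\CX\times\CY)^{<\omega}$, let $T_\CX$ be its sequence of unlabeled points, and let $L_T(g)$ be the fraction of $T$ mislabeled by $g$ (zero if $T$ is empty). A \defn{learner} $A$ maps samples to functions $\CX\to\CY$, possibly at random. We write $A(U,h)$ for its output on the points $U\in\CX^{<\omega}$ labeled by $h$. It is a \defn{PAC learner} if its error on a fresh example tends to 0 in probability as the size of an i.i.d.\ sample grows, uniformly over distributions labeled by a member of $\CH$. In statements about PAC learning we make the usual measurability assumptions.

\begin{definition}[{\citealp[Definition~4.6]{ADDST24}}]\label{def:reg}
A \defn{local unsupervised regularizer} is a map $\psi:\CH\times\CX^{<\omega}\times\CX\to\R_{\ge0}$. Given a sample $T$ and a test point $x$, the \defn{structural risk} of $g\in\CH$ is
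\[ L_T(g)+\psi(g,T_\CX,x). \]
A learner $B$ is \defn{induced} by $\psi$ if, for all $T$ and $x$, we have $B(T)(x)=g(x)$ for some $g\in\CH$ of minimum structural risk.
\end{definition}

\subsection{Transductive Error}

\begin{definition}
The \defn{transductive error rates} of a learner $A$ and of the class $\CH$ are
\[
\epsilon_A(n)=\sup_{S=(x_1,\dots,x_n),\ h\in\CH}\ \frac1n\sum_{i=1}^n\Pr\big(A(S_{-i},h)(x_i)\ne h(x_i)\big),
\qquad
\epsilon_\CH(n)=\inf_A\epsilon_A(n).
\]
The infimum is over all learners, including randomized ones.
\end{definition}

We avoid asking whether the infimum is attained by rounding. Let $\lambda_n$ be the least multiple of $1/2$ strictly greater than $n\epsilon_\CH(n)$. Then
\begin{equation}\label{eq:round}
\text{every integer less than $2\lambda_n$ is at most $2n\epsilon_\CH(n)$.}
\end{equation}
Call $A$ a \defn{reference learner} if $n\epsilon_A(n)<\lambda_n$ for all $n\ge1$. One exists by the definition of an infimum, because a learner can be specified separately for each sample size.

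\section{One-inclusion Graphs and Vertex Weights}\label{sec:oig}

This section prepares for the symmetric and randomized learners. It is not used in the proof of the main theorem.

\begin{definition}
For $S=(x_1,\dots,x_n)$, the \defn{one-inclusion graph} has vertex set $V=\CH|_S\subseteq\CY^n$. Its \defn{edges} in direction $i$ are the classes of vertices that agree outside coordinate $i$. Singletons count as edges, and edges in different directions are regarded as distinct. We write $u\sim_i v$ if $u$ and $v$ differ in coordinate $i$ and nowhere else.
\end{definition}

\begin{lemma}\label{lem:weights}
Let $S\in\CX^n$, and suppose that $V=\CH|_S$ is countable. There is a function $w:V\to(0,\infty)$ with finite sum such that, for each $v\in V$, the set
\[ C(v)=\{i\in[n] : w(u)\ge w(v)\text{ for some }u\sim_i v\} \]
has at most $2n\epsilon_\CH(n)$ elements.
\end{lemma}

\begin{proof}
Let $A$ be a reference learner, and put $d=n\epsilon_A(n)$ and $\lambda=\lambda_n>d$. Let $p_i(v)$ be the probability that $A$ predicts $v_i$ at $x_i$ when trained on $S_{-i}$ labeled by $v$. Thus $\sum_i(1-p_i(v))\le d$ for all $v$. Define a $V\times V$ matrix by
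\[ K(u,v)=\begin{cases}p_i(v)&\text{if }u\sim_i v\text{ for some }i,\\0&\text{otherwise.}\end{cases} \]
The vertices of an edge in direction $i$ give $A$ the same training sample and have distinct labels at $x_i$. Hence $\sum_{v\sim_i u}p_i(v)\le1-p_i(u)$, and each row of $K$ sums to at most $d$. Choose a strictly positive probability row vector $\mu$ on the countable set $V$, and set
\[ w=\sum_{t\ge0}\lambda^{-t}\mu K^t. \]
Then $w$ is positive, its sum is at most $\sum_t(d/\lambda)^t<\infty$, and $wK=\lambda(w-\mu)$. Each $i\in C(v)$ contributes its own term of size at least $w(v)p_i(v)$ to $(wK)(v)$, so
\[ w(v)\sum_{i\in C(v)}p_i(v)\ \le\ \sum_{u\in V}w(u)K(u,v)\ <\ \lambda w(v). \]
Therefore
\[ |C(v)|=\sum_{i\in C(v)}p_i(v)+\sum_{i\in C(v)}\big(1-p_i(v)\big)<\lambda+d<2\lambda, \]
and \eqref{eq:round} applies.
\end{proof}

\section{Structural Risk Minimization}

\subsection{Deterministic Learning with Majority Votes}

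For countable $\CY$, the following is the main theorem of \citet[Theorem~4.7]{ADDST24}.

\begin{theorem}\label{thm:main}
Let $\CY$ be any label set and $\CH\subseteq\CY^\CX$ a hypothesis class. There is a local unsupervised regularizer that induces at least one learner, and whose induced learners $B$ all satisfy $\epsilon_B(n)\le2\epsilon_\CH(n)$ for every $n$.
\end{theorem}

\begin{proof}
Let $A$ be a reference learner, and define
\begin{equation}\label{eq:psi}
\psi(g,U,x)=\Big[\Pr\big(A(U,g)(x)=g(x)\big)\le\tfrac12\Big].
\end{equation}
On any sample the structural risk takes finitely many values, so minimizers exist.

Let the sample be $U$ labeled by $h\in\CH$, and suppose that $A(U,h)(x)=h(x)$ with probability above $1/2$. Then $h$ has structural risk zero, and hence so does every minimizer $g$. Zero empirical error means that $(U,g)$ and $(U,h)$ are the same sample. Zero penalty then means that $A(U,h)(x)=g(x)$ with probability above $1/2$. Only one label can be this likely, so $g(x)=h(x)$. Thus every induced learner $B$ satisfies
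\begin{equation}\label{eq:pointwise}
\Pr\big(B(U,h)(x)\ne h(x)\big)\ \le\ \Big[\Pr\big(A(U,h)(x)\ne h(x)\big)\ge\tfrac12\Big]\ \le\ 2\Pr\big(A(U,h)(x)\ne h(x)\big).
\end{equation}
For $S\in\CX^n$, sum this over the $n$ pairs $(U,x)=(S_{-i},x_i)$. The middle sum is an integer and is at most $2n\epsilon_A(n)<2\lambda_n$. By \eqref{eq:round}, it is at most $2n\epsilon_\CH(n)$.
\end{proof}

The characterization of learnability follows without passing between the PAC and transductive models.

\begin{corollary}
A class is PAC learnable if and only if it has a local unsupervised regularizer that induces at least one learner and induces only PAC learners.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:pointwise} holds whichever learner $A$ is used in \eqref{eq:psi}. Take $A$ to be a PAC learner, so that its expected error tends to 0 uniformly over realizable distributions. Averaging \eqref{eq:pointwise} over the sample and test point shows the same for every induced $B$, which is then a PAC learner by Markov's inequality. The converse is immediate.
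\end{proof}

If $A$ is deterministic, the learners induced by \eqref{eq:psi} are correct wherever $A$ is. In the realizable case, then, Definition~\ref{def:reg} is broad enough to match any deterministic learner.

\subsection{Deterministic Learning with Symmetric Regularizers}

The regularizer \eqref{eq:psi} gives the test point a special role. We now remove it, as the construction of \citet{ADDST24} does.

\begin{definition}
A local unsupervised regularizer $\psi$ is \defn{symmetric} if $\psi(g,U,x)$ depends only on the multiset of pairs $(z,g(z))$, where $z$ runs over $x$ and the entries of $U$.
\end{definition}

\begin{theorem}\label{thm:sym}
If $\CY$ is countable, the regularizer in Theorem~\ref{thm:main} can be taken to be symmetric.
\end{theorem}

\begin{proof}
For each finite nonempty multiset of points, fix an ordering $S\in\CX^n$ and take $w_S$ from Lemma~\ref{lem:weights}. When $U$ and $x$ together form this multiset, set
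\[ \psi(g,U,x)=\frac1{n+w_S(g|_S)}. \]
This is symmetric. Minimizers exist because the empirical error takes finitely many values, and a positive summable function attains a maximum on every nonempty subset of its domain.

The minimizers do not depend on the order of the sample, so it suffices to consider the chosen orderings $S$. Let the sample be $S_{-i}$ labeled by $h\in\CH$, with test point $x_i$. The structural risk of $h$ is less than $1/n$, which is less than the cost of one training error. Hence any minimizer $g$ agrees with $h$ on $S_{-i}$ and has $w_S(g|_S)\ge w_S(h|_S)$. If $g(x_i)\ne h(x_i)$, then $i\in C(h|_S)$. There are at most $2n\epsilon_\CH(n)$ such indices.
\end{proof}

This also recovers the acyclic orientations of the original proof. List the vertices by decreasing weight, breaking ties arbitrarily, and direct each edge to its earliest vertex. An edge containing $v$ can be directed away from $v$ only if its direction lies in $C(v)$.

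\subsection{Randomized Learning with Ranked Priors}

For finite $\CY$, \citet[Theorem~4.8]{ADDST24} remove the factor of 2 by randomizing. Fix $S\in\CX^n$. A \defn{randomized orientation} of the one-inclusion graph is a distribution over the ways of directing each edge $e$ to one of its vertices. Write $p(e,v)$ for the probability that $e$ is directed to $v$. The orientation is \defn{optimal} if
\begin{equation}\label{eq:indeg}
\sum_{e\ni v}p(e,v)\ge n\big(1-\epsilon_\CH(n)\big)\qquad\text{for all }v\in V.
\end{equation}
The labels on $S_{-i}$ determine an edge $e$ in direction $i$, and the associated learner draws $v$ from $p(e,\cdot)$ and predicts $v_i$. As before, it uses one fixed ordering $S$ of each multiset. Condition \eqref{eq:indeg} says that its transductive error is at most $\epsilon_\CH(n)$.

\begin{theorem}\label{thm:bayes}
Let $\CY$ be finite and $S\in\CX^n$. There is a unique optimal randomized orientation of maximum entropy. Moreover, there are a rank function $r:V\to\N$ and a strictly positive prior $\rho$ on $V$ such that this orientation directs each edge $e$ independently, according to $\rho$ conditioned on the vertices of least rank in $e$. Here $\rho(v)\propto\exp(b_v)$, where the $b_v$ are multipliers for \eqref{eq:indeg} in the entropy program restricted to the support of its solution. If some optimal orientation has $p(e,v)>0$ whenever $v\in e$, then $r$ can be taken constant.
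\end{theorem}

\begin{proof}[Proof sketch]
Entropy is largest when the edges are independent, so one may optimize over the marginals $p(e,v)$. The first-order conditions give the prior, and shifting mass around cycles identifies the support. Appendix~\ref{app} has the full proof.
\end{proof}

\begin{remark}
The original statement has no ranks, but some rule for conditioning on null events is needed. Let $\CX=[4]$, $S=(1,2,3,4)$, and
\[ \CH=\{0000,\ 1000,\ 1100,\ 0100,\ 0010,\ 0011\}. \]
Apart from singleton edges, the graph is a square with a path of length two attached at $0000$. Directing the square cyclically and the path toward the square costs one mistake per vertex. A sequence of four points with a repetition has at most two unrepeated points, and coin flips on these cost at most one expected mistake. So $\epsilon_\CH(4)\le1/4$.

An optimal learner therefore makes at most one expected mistake per vertex. The four edges of the square use up the allowance of its four vertices, so $\{0000,0010\}$ must be directed to $0000$ with certainty. This uses up the allowance of $0010$, so $\{0010,0011\}$ must be directed to $0010$ with certainty. Under ordinary conditioning, the first requirement forces $\rho(0010)=0$ and the second forces $\rho(0010)>0$. The ranked rule is the limit of ordinary conditioning for priors proportional to $\rho(v)t^{r(v)}$ as $t\downarrow0$.
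\end{remark}

\paragraph{Discussion.}
On realizable samples this learner is also a structural risk minimizer over distributions, as in \citet[Corollary~4.10]{ADDST24}. Give a distribution on $V$ penalty 0 if it equals $p(e,\cdot)$ for some edge $e$ in the test direction, and penalty 1 otherwise. Expected empirical error plus penalty then vanishes only at $p(e,\cdot)$ for the edge $e$ determined by the training labels.

\section{Conclusion}

Local unsupervised regularizers are nearly optimal because they can take the majority vote of any learner. Symmetric ones require only a geometric series more. Both constructions start from a reference learner, which exists by definition but may be hard to compute. The peeling procedure keeps the advantage of working directly from the graph when $\CY$ is finite. We use countability only to choose the vector $\mu$ in Lemma~\ref{lem:weights}, and we leave open whether Theorem~\ref{thm:sym} holds for uncountable label sets.

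\appendix

\section{Proof of Theorem~\ref{thm:bayes}}\label{app}

\begin{proof}
Call a family $p$ of distributions $p(e,\cdot)$, one on each edge $e$, \emph{feasible} if it satisfies \eqref{eq:indeg}. Any learner $A$ gives a family satisfying \eqref{eq:indeg} with $\epsilon_A$ in place of $\epsilon_\CH$, once predictions matching no vertex of $e$ are reassigned arbitrarily. The graph is finite, so a limit of such families is feasible. The strictly concave function
\[ F(p)=-\sum_e\sum_{v\in e}p(e,v)\ln p(e,v) \]
thus has a unique maximizer $p^*$ on the feasible polytope. A randomized orientation with marginals $p$ has entropy at most $F(p)$, with equality exactly when its edges are independent. So the product of the $p^*(e,\cdot)$ is the unique optimal orientation of maximum entropy.

Every feasible $q$ has support contained in that of $p^*$. Otherwise $F((1-t)p^*+tq)$ would have right derivative $+\infty$ at $t=0$.

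\emph{The prior.} Restrict the program to the support of $p^*$. There $F$ is differentiable at $p^*$ and all constraints are affine, so Lagrange multipliers exist. They satisfy $1+\ln p^*(e,v)=a_e+b_v$, where $a_e$ belongs to the constraint $\sum_v p(e,v)=1$ and $b_v\ge0$ to \eqref{eq:indeg}. Hence $p^*(e,\cdot)$ is proportional to $\rho$ on its support. If some feasible $q$ is strictly positive, this support is all of $e$ and constant ranks suffice.

\emph{The ranks.} In general, draw an arc $u\to v$ labeled $e$ whenever $u\ne v$ lie in $e$ and $p^*(e,v)>0$. Let $r(v)$ count the vertices reachable from $v$, including $v$. Along an arc $u\to v$ we have $r(u)\ge r(v)$, so every vertex in the support of $p^*(e,\cdot)$ has least rank in $e$.

Conversely, suppose that $u$ has least rank in $e$ but $p^*(e,u)=0$. Pick $v$ with $p^*(e,v)>0$. Since $u\to v$ and $r(u)=r(v)$, the two vertices reach the same set, so the arc $u\to v$ labeled $e$ lies on a directed cycle. For each arc $u'\to v'$ of this cycle, with label $e'$, move the same small mass from $(e',v')$ to $(e',u')$. All edge totals and vertex totals are unchanged, and the entries stay nonnegative. We obtain a feasible $q$ with $q(e,u)>0$, which contradicts the containment of supports.
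\end{proof}

\end{document}
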